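# Hidden Layers in Reduced-rank Regression with an ℓ₁-Sparse Singular Value Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse singular value decomposition methods for reduced-rank regression start from the rank of the coefficient matrix and a consistent initial estimate. We determine how strong the signal must be for these to be computable. We assume Gaussian errors with known covariance and a well-conditioned design, so that least squares has entrywise noise level $\sigma$. The nonzero singular values lie in $[d,2d]$, and the left and right singular vectors have $\ell_1$ norms at most $\rho$ and $\rho'\le\rho$. Suppose the rank is at most $r$ and the singular values are at least $\delta$ apart. A semidefinite program then finds the rank, and is consistent in spectral norm, once $d$ exceeds

$$\sigma\rho\rho'\min\{r,\;1+(\sigma\rho/\delta)^4\}$$

by a polylogarithmic factor. Under the $k$-partite hypergraph planted clique conjecture, with the dimensions and $\rho'$ polynomially large, no polynomial-time method can do either when $d$ is smaller by a polynomial factor. In the same dimensions, the threshold without computational limits is $\sigma\rho\sqrt{r\log p}$, where $p$ is the total number of variables. The obstruction is that sparse layers with nearby singular values can jointly contain a diffuse layer that efficient methods do not see.

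## 1 Introduction

Let an $m\times T$ response matrix $S$ be related to an $n\times T$ predictor matrix $G$ by

$$S=CG+E,\qquad C=UDV^\top=\sum_k d_k\mathbf u_k\mathbf v_k^\top, \tag{1.1}$$

where the columns of $E$ are independent $N(0,\Sigma_e)$ vectors. The second expression is a singular value decomposition (SVD) with ordered positive singular values, and its terms are called layers. We condition on $G$, write $p=m+n$, and let $\sigma$ be the entrywise noise level of least squares, typically of order $T^{-1/2}$.

Chen, Chan and Stenseth (2012) proposed to let every layer have its own sparse singular vectors. Their theory takes two things as given: the rank of $C$, and a consistent initial estimate. In fixed dimensions both are easy to obtain. We ask when they can be obtained in high dimensions, with a growing number of layers. Those authors also saw in simulations that extracting layers one at a time can confuse layers of nearly equal strength. We shall see that close singular values can do more harm than this: they can make an entire layer disappear.

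Later work has mostly assumed such difficulties away. Uematsu et al. (2019) require relative gaps between singular values that are bounded below. The deflation bounds of Chen et al. (2020) grow with the ratio of a singular value to its gap. The rank selector of Bunea et al. (2011) ignores sparsity and needs singular values of order $\sigma\sqrt p$. Yang et al. (2016) and Ma et al. (2020) obtain nearly optimal rates when all layers share one small support. Vu and Lei (2013) studied the statistical limits for subspaces whose basis vectors are separately sparse, leaving computation open.

We work with the following class. Let $\rho\ge\rho'\ge1$, and let $N:[0,\infty)\to[1,\infty)$ be continuous, nondecreasing and concave. The class $\mathcal C$ consists of the matrices, including zero, that have an SVD satisfying

$$\|\mathbf u_k\|_1\le\rho,\qquad \|\mathbf v_k\|_1\le\rho',\qquad d\le d_k\le 2d, \tag{1.2}$$

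with at most $N(w)$ of the $d_k$ in any closed interval of length $w$. The rank is therefore at most $r=\lfloor N(d)\rfloor$. A unit vector with $s$ nonzero entries has $\ell_1$ norm at most $\sqrt s$, so the class includes exactly sparse layers.

Two benchmarks are available. Entrywise soft thresholding has squared Frobenius error $O(\sigma\rho\rho' rd\sqrt{\log p})$, so it finds the rank when $d\gg r\sigma\rho\rho'\sqrt{\log p}$. For a single layer, planted clique reductions place the computational barrier at $d\approx\sigma\rho\rho'$ (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018; Brennan and Bresler, 2020). To our knowledge, it was not known how much of the factor $r$ between these benchmarks is real.

The answer is given by the unique solution $H\ge1$ of

$$H=N(\sigma\rho H^{3/4}). \tag{1.3}$$

We prove the following for Gaussian errors and a well-conditioned design. The lower bounds also require the dimensions and $\rho'$ to be polynomially large (condition C2 in Section 4).

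- If $d\ge\sigma\rho\rho'H\log^8p$, a polynomial-time estimator has the correct rank and spectral error $o(d)$ (Theorem 1).
- If $d\le p^{-\epsilon}\sigma\rho\rho'H$, no polynomial-time method achieves either, under the $k$-partite hypergraph planted clique conjecture. Nor can one improve by a polynomial factor on the Frobenius error of the better of entrywise thresholding and the zero estimator (Theorem 2).
- With unlimited computation, the threshold for finding the rank is of order $\sigma\rho\sqrt{r\log p}$ (Theorem 3).

The main example is rank at most $r$ and gaps at least $\delta$, with $(r-1)\delta\le d$. Here $N(w)=\min\{r,1+w/\delta\}$, and

$$H\asymp\min\{r,\;1+(\sigma\rho/\delta)^4\}. \tag{1.4}$$

So the whole factor $r$ is needed when $\delta\le\sigma\rho r^{-1/4}$, and none of it is needed when $\delta\ge\sigma\rho$. In between, halving the gap multiplies the required signal by about sixteen.

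Section 2 develops the estimator, and Section 3 constructs the hidden layer. The theorems are proved in Section 4, and Section 5 discusses their scope.

## 2 Sparse Spectral Fitting

### 2.1 Reduction to Orthogonal Design

For a matrix, $\|\cdot\|$ is the spectral norm, while $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms. We write $\ell=\log p$ and $\beta=\rho\rho'$. The symbol $\lesssim$ hides constant factors, and limits are taken as $p\to\infty$.

The least squares estimator is sufficient and Gaussian, with covariance $(GG^\top)^{-1}\otimes\Sigma_e$. We assume this covariance is known, with eigenvalues in $[c_0^2\sigma^2,\sigma^2]$ for a fixed $c_0>0$. Adding Gaussian noise turns the estimator into $C+\sigma Z$, where $Z$ has independent standard normal entries. Conversely, $S$ can be simulated from $C+c_0\sigma Z$. By the usual device of adding noise and rotating, $C+\sigma Z$ also yields $k$ independent copies with noise level $\sigma\sqrt k$.

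Concavity gives

$$N(\theta w)\le\theta N(w),\qquad\theta\ge1. \tag{2.1}$$

Hence $N(\sigma\rho h^{3/4})/h$ decreases strictly to zero, and (1.3) has a unique solution. It also follows that multiplying $\sigma$ by $\theta\ge1$ multiplies $H$ by a factor between $1$ and $\theta^4$. Constant factors in $\sigma$ are thus immaterial, and in all constructions and proofs we use the model

$$Y=C+Z,\qquad\sigma=1. \tag{2.2}$$

As is customary, we ignore the rounding of real numbers; Ma and Wu (2015) treat discretization.

### 2.2 The Algorithm

For an $m\times n$ matrix $X$, let $\bar X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. The nonzero eigenvalues of $\bar C$ are $\pm d_k$, with eigenvectors $\boldsymbol\psi_{\pm k}=(\mathbf u_k^\top,\pm\mathbf v_k^\top)^\top/\sqrt2$.

An entrywise fit to $Y$ is accurate on the span of any few layers, but its errors can add up across many. To prevent this, we require the fit to be a sum of pieces, each behaving like a sparse eigenspace of $\bar Y$ for a narrow range of eigenvalues. Put

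$$g=\ell^7\rho H^{3/4},\qquad L=\ell^7H,\qquad z_q=d+qg\quad(0\le q\le d/g).$$

By (2.1), $N(g)\le L$. Let $Y,Y',Y''$ be independent copies of (2.2), and let $c_1,c_2$ be large absolute constants.

**Sparse Spectral Fitting Algorithm**

1. Find positive semidefinite $p\times p$ matrices $A_q$ and symmetric matrices $\Xi_q$ that satisfy the constraints below, and return zero if there are none. Here $A=\sum_qA_q$, and $F$ is twice the upper right $m\times n$ block of $A$.

$$\|Y-F\|_\infty\le c_1\sqrt\ell; \tag{2.3}$$

$$A\preceq2dI,\qquad \operatorname{tr}A\le2dr,\qquad\|A_q\|_1\le4dL\rho^2; \tag{2.4}$$

$$(\bar Y-z_qI)A_q(\bar Y-z_qI)\preceq8dg^2I+4d\,\Xi_q,\qquad\|\Xi_q\|_\infty\le c_1\ell\sqrt L. \tag{2.5}$$

2. Select each row $\mathbf y^\top$ of $Y'$ for which $\|F\mathbf y\|^2-\|F\|_F^2>2c_2d^2\ell\sqrt r$. Select columns in the same way, using $F^\top$.

3. Set to zero the entries of $Y''$ outside the selected submatrix. Discard all singular values that are at most $d/2$, and call the result $\hat C$.

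If $d>p$, skip steps 1–2 and select everything. Otherwise step 1 is a semidefinite feasibility problem of polynomial size. Solving it to inverse-polynomial accuracy changes only the constants below.

Constraint (2.3) is that of the Dantzig selector (Candès and Tao, 2007). The relaxation (2.4) follows d'Aspremont et al. (2007) and Vu et al. (2013). Step 2 is a form of the screening used by Johnstone and Lu (2009) and Ma et al. (2020). The new ingredient is (2.5).

For a set $B$ of layers, let $\Pi_B=\operatorname{diag}(U_BU_B^\top,V_BV_B^\top)$. This is the projector on the span of $\boldsymbol\psi_{\pm k}$, $k\in B$.

**Lemma 1.** Let $C\in\mathcal C$. With probability $1-O(1/p)$, we have $\|Z\|_\infty\le c_1\sqrt\ell$ and

$$\big\|\bar Z\Pi_B\bar Z-|B|I\big\|_\infty\le c_1\ell\sqrt{|B|} \tag{2.6}$$

for every set $B$ of consecutive layers. On this event step 1 is feasible.

*Proof:* The matrix $\bar Z\Pi_B\bar Z$ is block diagonal. Its blocks are the Gram matrices of the rows of $ZV_B$ and of $Z^\top U_B$, both of which are standard Gaussian matrices. Bernstein's inequality and a union bound give the first claim.

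Now take $A_q=\sum d_k\boldsymbol\psi_k\boldsymbol\psi_k^\top$, summed over $B_q=\{k:d_k\in[z_q,z_q+g)\}$. Then $F=C$, so (2.3) holds. Since $|B_q|\le L$ and $\|\boldsymbol\psi_k\|_1^2\le2\rho^2$, (2.4) holds. The left side of (2.5) is bounded by

$$2(\bar C-z_qI)A_q(\bar C-z_qI)+2\bar ZA_q\bar Z\preceq4dg^2I+4d\,\bar Z\Pi_{B_q}\bar Z.$$

As $L\le g^2$, (2.5) follows from (2.6). ∎

## 3 Hiding a Layer

We now build two matrices of different ranks that both have sparse layers and differ only by a diffuse rank-one term. The construction uses the secular equation for a constrained eigenproblem (Golub, 1973). It resembles the model of Bixon and Jortner (1968), in which one state dissolves into a ladder of equally spaced levels.

**Lemma 2.** Let $x_1<\dots<x_h$ be points of $[d,2d]$ with common spacing $\delta>0$. There are numbers

$$\lambda_i\in(x_i,x_{i+1}),\qquad|\gamma_i|\lesssim\delta\sqrt h\quad(1\le i<h),\qquad\gamma_0\in[d,2d],$$

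with $\lambda_{i+1}-\lambda_i\ge\delta$ and $\sum_{i=0}^{h-1}\gamma_i^2\le4d^2$, that have the following property. Take any signs $\xi_i$, and any unit vectors $\mathbf b,\mathbf b'$ orthogonal to the coordinate vectors $\mathbf e_1,\dots,\mathbf e_{h-1}$. Put

$$C_0=\sum_{i<h}\lambda_i\mathbf e_i\mathbf e_i^\top,\qquad C_1=C_0+\mathbf b\Big(\sum_{i=1}^{h-1}\xi_i\gamma_i\mathbf e_i+\gamma_0\mathbf b'\Big)^{\!\top}. \tag{3.1}$$

Then $C_1$ has singular values $x_1,\dots,x_h$, and its singular vectors satisfy

$$\|\mathbf u_j\|_1\lesssim\log(2h)+\frac{\|\mathbf b\|_1}{\sqrt h},\qquad\|\mathbf v_j\|_1\lesssim\log(2h)+\frac{\|\mathbf b'\|_1}{\sqrt h}. \tag{3.2}$$

*Proof:* Let $X=\operatorname{diag}(x_j)$. Let $\mathbf a$ be the positive unit vector with $a_j^2\propto x_j$, so that $a_j\asymp h^{-1/2}$. The function

$$\phi(z)=\sum_j\frac{2x_j}{z^2-x_j^2}=\sum_j\frac1{z-x_j}-\sum_j\frac1{z+x_j}$$

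decreases from $+\infty$ to $-\infty$ on each interval $(x_i,x_{i+1})$. Let $\lambda_i$ be its zero there. For $i\le h-2$, telescoping the first sum on the right gives

$$\phi(\lambda_i+\delta)-\phi(\lambda_i)\ge\frac1{\lambda_i+\delta-x_1}+\frac1{x_h-\lambda_i}>0.$$

Hence $\lambda_{i+1}>\lambda_i+\delta$.

Define the unit vectors $\mathbf y_i=\alpha_i(\lambda_i^2I-X^2)^{-1}\mathbf a$, where $\alpha_i>0$. They satisfy $\mathbf a^\top\mathbf y_i=0$ and $X^2\mathbf y_i=\lambda_i^2\mathbf y_i-\alpha_i\mathbf a$. Thus they are eigenvectors, with distinct eigenvalues, of the compression of $X^2$ to $\mathbf a^\perp$.

Put $\mathbf y_i'=X\mathbf y_i/\lambda_i$ and $\mathbf a'=X^{-1}\mathbf a/\|X^{-1}\mathbf a\|$. The matrices $O=[\mathbf y_1,\dots,\mathbf y_{h-1},\mathbf a]$ and $O'=[\mathbf y'_1,\dots,\mathbf y'_{h-1},\mathbf a']$ are orthogonal, and

$$O^\top XO'=\begin{pmatrix}\operatorname{diag}(\lambda_i)&0\\(\gamma_1,\dots,\gamma_{h-1})&\gamma_0\end{pmatrix},\qquad\gamma_i=-\frac{\alpha_i}{\lambda_i},\quad\gamma_0=\frac1{\|X^{-1}\mathbf a\|}.$$

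The last row has norm $\|X\mathbf a\|\le2d$. Since $|y_{ii}|\le1$, we have $\alpha_i\le(\lambda_i^2-x_i^2)/a_i\lesssim d\delta\sqrt h$. This bounds $\gamma_i$, and it also gives

$$|y_{ij}|+|y'_{ij}|\lesssim\min\{1,\delta/|\lambda_i-x_j|\}.$$

For fixed $j$, the sum of these bounds over $i$ is $O(\log(2h))$. Finally, $C_1=\sum_jx_j\mathbf u_j\mathbf v_j^\top$ with the orthonormal vectors

$$\mathbf u_j=\sum_i\xi_iy_{ij}\mathbf e_i+a_j\mathbf b,\qquad\mathbf v_j=\sum_i\xi_iy'_{ij}\mathbf e_i+a'_j\mathbf b'.$$

This proves (3.2). ∎

We also need the spacing to respect $N$. For $0<w\le d$ with $N(w)>1$, define

$$\delta(w)=w/\{N(w)-1\}. \tag{3.3}$$

By concavity, $\delta(w)$ is nondecreasing, and $1+w'/\delta(w)\le N(w')$ for $w'\le w$. So any set of at most $N(w)$ points with gaps at least $\delta(w)$ obeys the counting constraint of $\mathcal C$. In particular, if $h\le N(w)$, Lemma 2 with spacing $\delta(w)$ gives admissible spectra for both $C_0$ and $C_1$. When $h=1$ no spacing is needed, and $C_0=0$.

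The lemma explains (1.3). By (3.2), $\mathbf b$ and $\mathbf b'$ may be spread over about $h\rho^2$ and $h\rho'^2$ coordinates. The entries of $\gamma_0\mathbf b\mathbf b'^\top$ then fall below the noise level when $d<h\rho\rho'$. The other part of $C_1-C_0$ occupies $h-1$ known columns, and its rows have norm about $h\delta/(\rho\sqrt h)$. A row-norm test misses it when this is below $h^{1/4}$, that is, when the $h$ singular values fit in a window of length $\rho h^{3/4}$.

## 4 Theoretical Properties

We use Bernstein's, Chevet's and the Hanson–Wright inequalities, and Gaussian concentration, in their standard forms (Vershynin, 2018). We also need the following tool, which goes back to Ma and Wu (2015).

**Proposition 1** (Gaussian rejection kernel; Brennan et al., 2018). There is a constant $c>0$ with the following property. For large $R$ and $0<\mu\le c/\sqrt{\log R}$, a randomized map running in time polynomial in $R$ sends the bit 1 to $N(\mu,1)$ and a fair bit to $N(0,1)$, each up to total variation $O(R^{-3})$.

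All parameters of $\mathcal C$ may depend on $p$. The conditions are as follows.

**C1.** The errors are Gaussian and $\Sigma_e$ is known. The eigenvalues of $(GG^\top)^{-1}\otimes\Sigma_e$ lie in $[c_0^2\sigma^2,\sigma^2]$ for a fixed $c_0>0$, and $T$ is at most polynomial in $p$.

**C2.** For a fixed $a>0$, $\rho'\ge p^a$ and $\min(m,n)\ge p^ar^2\rho^4$.

**C3.** Fix $t\ge3$, and divide $KQ$ vertices into $K$ known parts of size $Q$. Under the null hypothesis, each $t$-subset is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is drawn uniformly from each part, and all $t$-subsets of these vertices are added. Along any sequence of sizes with $K=o(Q)$, no randomized polynomial-time test has both error probabilities tending to zero.

C1 covers the biclustering case $G=I$. C3, for every fixed $t$, is the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3). We use its nonuniform form: a test may receive polynomially many bits of advice depending on the sizes. This allows arbitrary parameter sequences and subsequences.

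### 4.1 Above the Computational Threshold

The main step is to show that no direction of the signal is missing from the fit $F$.

**Lemma 3.** Suppose $\beta H\ell^8\lesssim d\le p$. On the event of Lemma 1, every solution of step 1 satisfies $\|U^\top FV-D\|=o(d)$, uniformly over $\mathcal C$.

*Proof:* We first localize each $A_q$ in the true spectrum. Let $s_0=\ell^{1/4}$, and let $s$ range over $s_0,2s_0,4s_0,\dots$. Let $P_{q,s}$ project on the eigenvectors of $\bar C$ whose eigenvalues $\lambda\ne0$ satisfy

$$sg<|\lambda-z_q|\le2sg.$$

Only $O(\ell)$ values of $s$ give nonzero projectors. Put $B=\{k:|d_k-z_q|\le2sg\}$. Because $|d_k-z_q|\le|-d_k-z_q|$, we have $P_{q,s}\preceq\Pi_B$. By (2.1), $|B|\le4sL$.

Take a unit vector $\mathbf x$ in the range of $P_{q,s}$, and let $\mathbf y=A_q^{1/2}\mathbf z$ for any unit vector $\mathbf z$. Then

$$\|\mathbf x\|_1^2\le2|B|\rho^2,\qquad\|\mathbf y\|^2\le2d,\qquad\|\mathbf y\|_1^2\le4dL\rho^2.$$

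The last bound holds because $(\boldsymbol\xi^\top\mathbf y)^2\le\boldsymbol\xi^\top A_q\boldsymbol\xi\le\|A_q\|_1$ for every sign vector $\boldsymbol\xi$. From (2.5) and (2.6), respectively,

$$\{\mathbf x^\top(\bar Y-z_qI)\mathbf y\}^2\lesssim dg^2+ds\rho^2L^{3/2}\ell,$$

$$(\mathbf x^\top\bar Z\mathbf y)^2\le\mathbf y^\top\bar Z\Pi_B\bar Z\mathbf y\lesssim dsL+d\sqrt s\,\rho^2L^{3/2}\ell.$$

Our choices of $g$ and $L$ give $\rho^2L^{3/2}\ell=g^2\ell^{-5/2}$. Hence

$$|\mathbf x^\top(\bar C-z_qI)\mathbf y|\lesssim\sqrt d\,g\,(1+\sqrt s\,\ell^{-5/4}).$$

The range of $P_{q,s}$ is invariant under $\bar C-z_qI$, whose inverse there has norm at most $1/(sg)$. Therefore

$$\|P_{q,s}A_q^{1/2}\|\lesssim\sqrt d\,\big(s^{-1}+s^{-1/2}\ell^{-5/4}\big). \tag{4.1}$$

Next we combine the windows. Let $M_s$ be the block row matrix with blocks $P_{q,s}A_q^{1/2}$, indexed by $q$. An eigenvalue is within $2sg$ of at most $5s$ of the points $z_q$, so $\sum_qP_{q,s}\preceq5sI$. Since $M_sM_s^\top=\sum_qP_{q,s}A_qP_{q,s}$, (4.1) gives

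$$\|M_s\|\lesssim\sqrt d\,(s^{-1/2}+\ell^{-5/4}),\qquad\sum_s\|M_s\|\lesssim\sqrt d\,(\ell^{-1/8}+\ell^{-1/4}).$$

Let $\Pi$ project on the range of $\bar C$. Let $P_{q,0}$ project on the eigenvectors with nonzero eigenvalues within $s_0g$ of $z_q$. Form the block rows $M$ and $M_0$ from $\Pi A_q^{1/2}$ and $P_{q,0}A_q^{1/2}$. Then $M=M_0+\sum_sM_s$ and $MM^\top=\Pi A\Pi\preceq2dI$. Consequently,

$$\Big\|\Pi A\Pi-\sum_qP_{q,0}A_qP_{q,0}\Big\|=o(d). \tag{4.2}$$

As $s_0g=o(d)$, the projectors $P_{q,0}$ involve only positive eigenvalues. The sum in (4.2) thus equals $\sum_{j,k}W_{jk}\boldsymbol\psi_j\boldsymbol\psi_k^\top$, where $W_{jk}=0$ whenever $|d_j-d_k|>2s_0g$. Taking upper right blocks in (4.2) yields

$$\|U^\top FV-W\|=o(d). \tag{4.3}$$

It remains to compare $W$ with $D$. Group the layers by cutting $[d,2d]$ into intervals of length $2s_0g$. Each group has at most $2s_0L$ members, and $W-D$ is block tridiagonal. By (2.3), every entry of $U^\top FV-D$ obeys

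$$|\mathbf u_j^\top(F-C)\mathbf v_k|\le2c_1\beta\sqrt\ell.$$

With (4.3), every block of $W-D$ therefore has norm at most

$$4c_1s_0L\beta\sqrt\ell+o(d)=4c_1\beta H\ell^{31/4}+o(d)=o(d).$$

The norm of a block tridiagonal matrix is at most three times its largest block norm. So $\|W-D\|=o(d)$, and (4.3) completes the proof. ∎

**Theorem 1.** Suppose C1 holds and $d\ge\sigma\rho\rho'H\log^8p$. Uniformly over $C\in\mathcal C$, with probability $1-O(1/p)$, the algorithm returns $\hat C$ with $\operatorname{rank}\hat C=\operatorname{rank}C$ and

$$\|\hat C-C\|^2\lesssim\sigma\rho\,d\,r^{3/4}\sqrt{\log p}\lesssim d^2(\log p)^{-3/2}. \tag{4.4}$$

*Proof:* Put $w_*=\rho H^{3/4}$, so that $d/w_*\gtrsim\ell^8$. By (2.1), $r\le Hd/w_*$. Hence

$$\rho r^{3/4}\le d\,(w_*/d)^{1/4}\lesssim d\ell^{-2},$$

which is the second inequality in (4.4).

Suppose $d\le p$, and condition on $Y$ in the event of Lemma 1. By (2.4), $\|F\|\lesssim d$ and $\|F\|_F\lesssim d\sqrt r$. Each row $\mathbf c_i^\top$ of $C$ has $\mathbf c_i$ in the span of $V$, so Lemma 3 gives

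$$f_i:=\|F\mathbf c_i\|\asymp d\|\mathbf c_i\|.$$

Apply Gaussian tail bounds and the Hanson–Wright inequality to $Y'$. With probability $1-O(1/p)$, for every $i$ the statistic in step 2 differs from $f_i^2$ by at most

$$O\big(df_i\sqrt\ell+d^2\ell\sqrt r\big)\le f_i^2/2+c_2d^2\ell\sqrt r.$$

Write $\tau=r^{1/4}\sqrt\ell$. Selected rows then have $\|\mathbf c_i\|\gtrsim\tau$, and discarded rows have $\|\mathbf c_i\|\lesssim\tau$.

Since $\sum_i\|\mathbf c_i\|\le\sum_kd_k\|\mathbf u_k\|_1\le2dr\rho$, at most $O(d\rho r^{3/4})$ rows are selected. For a unit vector $\mathbf y$, we have $\|C\mathbf y\|_1\le2d\rho\sqrt r$. Therefore

$$\sum_{i\text{ discarded}}(\mathbf c_i^\top\mathbf y)^2\lesssim\tau\|C\mathbf y\|_1\lesssim d\rho r^{3/4}\sqrt\ell.$$

The same bounds hold for columns.

The selected submatrix is chosen independently of $Y''$. With probability $1-O(1/p)$, its noise thus has squared spectral norm $O(d\rho r^{3/4}+\ell)$. So the matrix formed in step 3 satisfies (4.4) before truncation. This also holds when $d>p$, because then $\|Z\|^2\lesssim p<d$ with the same probability.

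The error is $o(d)$, so by Weyl's inequality truncation at $d/2$ gives the correct rank. It at most doubles the error. ∎

### 4.2 Below the Computational Threshold

**Theorem 2.** Suppose C1–C3 hold and $d\le p^{-\epsilon}\sigma\rho\rho'H$ for a fixed $\epsilon>0$. Let $\hat r$ and $\hat C$ be any randomized polynomial-time estimators.

(a) For all large $p$,

$$\sup_{\mathcal C}P(\hat r\ne\operatorname{rank}C)>\tfrac13,\qquad\sup_{\mathcal C}P(\|\hat C-C\|\ge d/2)>\tfrac13.$$

(b) For every fixed $\epsilon'>0$,

$$\liminf_{p\to\infty}\ \sup_{\mathcal C}P\Big(\|\hat C-C\|_F^2>p^{-\epsilon'}r\min\{d^2,\sigma\rho\rho'd\}\Big)>0.$$

*Proof:* The two parts of $C_1-C_0$ in (3.1) share the vector $\mathbf b$, but they need very different column sparsities. We obtain them from two slices of one hypergraph. The unfolding and rotation steps are in the spirit of Brennan and Bresler (2020).

*Choice of the spectrum.* Fix $0<\eta<\min(a,\epsilon,\epsilon')/10$, and put

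$$h=\lceil p^{2\eta}d/\beta\rceil,\qquad w=\min\{d,\rho H^{3/4}\}.$$

If $h\ge2$, then

$$h\le2p^{2\eta}d/\beta\le2p^{2\eta-\epsilon}H. \tag{4.5}$$

We claim that $h\le N(w)$, and hence $h\le r$. This is trivial if $h=1$. If $w=\rho H^{3/4}$, it follows from (4.5). If $w=d$, then (2.1) gives $N(d)\ge dH^{1/4}/\rho\ge\rho'd/\beta$, and the claim follows from C2.

We apply Lemma 2 with spacing $\delta=\delta(w)$. When $h\ge2$, monotonicity of (3.3) gives

$$\delta\le2\rho H^{-1/4},\qquad\delta\le2d/r. \tag{4.6}$$

*Choice of the hypergraph.* Let $\kappa=\lceil p^\eta\rceil$, and let $Q$ be a power of two in $[\kappa\ell,2\kappa\ell)$. Let $t_1$ and $t_3$ be the largest integers such that

$$k:=\kappa^{t_1}\le h\rho^2/\ell,\qquad k':=\kappa^{t_3}\le h\rho'^2/\ell.$$

Let $t_2$ be the smallest positive integer with $(\kappa Q)^{t_2}\ge h$. By C2, these three integers are positive and bounded. Along any subsequence on which the theorem fails, we may take them to be constant.

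Use C3 with $t=t_1+t_2+t_3$ and $K=t\kappa=o(Q)$. Divide the parts into $t$ groups of $\kappa$ parts. The hyperedges having one vertex in each group form a binary tensor. Under the alternative, it equals one on a product $I_1\times\dots\times I_t$, where $I_j$ contains one vertex from each part of group $j$.

Apply Proposition 1 entrywise with $\mu=1/\ell$. Then split the result into $2J$ independent copies, where $J=\lceil\ell^2\rceil$. Up to total variation $o(1)$, the rescaled copies have standard Gaussian noise. Their mean is zero under the null and $\mu_0\mathbf 1_{I_1}\otimes\dots\otimes\mathbf 1_{I_t}$ under the alternative, with $\mu_0\asymp\ell^{-2}$.

*Two slices.* Guess one vertex in each of the last $t_2+t_3$ groups. There are polynomially many guesses, and we try them all. Consider a guess consisting of planted vertices. Index rows by the first $t_1$ modes, and let $\mathbf b$ be the normalized indicator of $I_1\times\dots\times I_{t_1}$.

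In one copy, fix the middle $t_2$ indices at the guess. This gives a matrix with mean $\mu_0\sqrt{kk'}\,\mathbf b\mathbf b'^\top$, where $\mathbf b'$ is the normalized indicator of the product of the last $t_3$ planted sets. The entry size required by (3.1) is

$$\frac{\gamma_0}{\sqrt{kk'}}\le\frac{2d\ell\kappa}{h\beta}\le p^{-\eta+o(1)}\ll\mu_0.$$

If $h\ge2$, take a second copy and fix its last $t_3$ indices. In each middle mode, apply a normalized Hadamard matrix within every part. The noise stays white. Each part contains exactly one planted vertex, so the mean of every planted row becomes $\mu_0Q^{-t_2/2}$ times a common sign vector $\boldsymbol\xi$. Keep its first $h-1$ columns.

Since $Q^{2t_2}\le hp^{2\eta+o(1)}$, the available entry size in this second slice is at least $h^{-1/4}p^{-\eta/2-o(1)}$. By (4.6), the required size is

$$|\gamma_i|/\sqrt k\le H^{-1/4}p^{\eta/2+o(1)}.$$

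By (4.5), the ratio of required to available size is at most $p^{3\eta/2-\epsilon/4+o(1)}$, which tends to zero.

A mean can be multiplied by any known $\vartheta\in[-1,1]$ through the map $y\mapsto\vartheta y+\sqrt{1-\vartheta^2}\,z$, with fresh standard normal $z$. Adjust both slices in this way and place them as in (3.1). Fill the remaining entries with noise and add $C_0$. The construction occupies at most $h^2\rho^4p^{o(1)}$ rows and columns, which C2 permits.

We obtain $J$ independent copies of $C_0+Z$ under the null, for every guess. Under the alternative and a correct guess, we obtain $J$ independent copies of $C_1+Z$. Both matrices lie in $\mathcal C$ by (3.2), because $\|\mathbf b\|_1/\sqrt h\le\rho/\sqrt\ell$, $\|\mathbf b'\|_1/\sqrt h\le\rho'/\sqrt\ell$ and $\log(2h)=o(\rho')$.

*The contradiction.* Suppose a polynomial-time test between $C_0$ and $C_1$ errs with probability at most $1/3$ at $C_0$, and also at all but a vanishing fraction of the matrices $C_1$. For each guess, take its majority vote over the $J$ copies. Declare a clique if any vote favors $C_1$.

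Under the null, each vote errs with probability at most $e^{-J/18}$, so a union bound over the guesses applies. Under the alternative, a correct guess succeeds with probability tending to one. This contradicts C3, so no such test exists.

*Part (a).* The ranks of $C_0$ and $C_1$ are $h-1$ and $h$, which proves the first claim. Spectral error below $d/2$ reveals the rank, which proves the second.

*Part (b).* Let $\nu=\max\{1,\lfloor r/(5h)\rfloor\}$. Place $\nu$ versions of the construction on disjoint rows and columns, with the $j$th spectrum starting at $d+(j-1)d/\nu$. There is room by C2, since $\nu h^2\le r^2$.

We check the counting constraint when $\nu\ge2$. By (4.6), each spectrum has width at most $2d/(5\nu)$. An interval of length $w'<d/(2\nu)$ therefore meets at most one of them. An interval of length $w'\in[d/(2\nu),d]$ meets at most $5w'\nu/d$ of them, so it contains at most $rw'/d\le N(w')$ singular values. Hence the direct sum lies in $\mathcal C$.

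Independently for each block, choose $C_0$ or a random $C_1$ with equal probabilities. Note that

$$\nu d^2\gtrsim rd^2/h\gtrsim p^{-2\eta}r\min\{d^2,\beta d\}.$$

If (b) failed, the expected fraction of blocks with Frobenius error at least $d/2$ would tend to zero along a subsequence. Some block $j$ would then have error below $d/2$ with probability tending to one, given either choice for that block.

Given data for block $j$, we could simulate the other blocks, run the estimator, and count the singular values above $d/2$ in that block. This is a test of the kind just excluded. ∎

*Remark:* Entrywise soft thresholding has squared Frobenius error $O(\sigma\sqrt\ell\,\|C\|_1)$ with high probability, and $\|C\|_1\le2rd\rho\rho'$. The zero estimator has squared error at most $4rd^2$. The better of the two therefore matches (b) up to $p^{o(1)}$. Above the threshold, (4.4) gives squared Frobenius error $O(\sigma\rho d\,r^{7/4}\sqrt\ell)$. So when $r^{3/4}$ is polynomially smaller than $\rho'$, the same threshold marks where the SVD structure starts to help efficient estimators in the worst case.

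### 4.3 The Statistical Threshold

**Theorem 3.** Suppose C1 holds. There are constants $c,c'>0$, depending only on the constants in C1 and C2, with the following properties.

(a) If $d\ge c'\sigma\rho\sqrt{r\log p}$, some estimator has the correct rank and satisfies $\|\hat C-C\|^2\lesssim\sigma\rho d\sqrt{r\log p}$ with probability $1-O(1/p)$, uniformly over $\mathcal C$.

(b) If C2 holds and $d\le c\,\sigma\rho\sqrt{r\log p}$, every estimator of the rank has maximal error probability at least $1/2-o(1)$.

*Proof:* (a) In either dimension, let $\mathcal B=\{\mathbf x:\|\mathbf x\|\le1,\ \|\mathbf x\|_1\le\rho\sqrt r\}$. It contains every unit vector in the row or column space of a member of $\mathcal C$. Define

$$|X|_{\mathcal B}=\sup_{\mathbf x,\mathbf y\in\mathcal B}\mathbf x^\top X\mathbf y.$$

Chevet's inequality and Gaussian concentration give $|Z|_{\mathcal B}\lesssim\rho\sqrt{r\ell}$ with probability $1-O(1/p)$. Let $\hat C$ minimize $|Y-\hat C|_{\mathcal B}$ over the compact set $\mathcal C$. Put $\Delta=\hat C-C$ and $\zeta=|\Delta|_{\mathcal B}$. Then $\zeta\le2|Z|_{\mathcal B}<d$ for large $c'$.

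If the ranks differed, the matrix of larger rank would have a unit vector in its row space that the other annihilates. Pairing this vector with its normalized image would give $\zeta\ge d$. So the ranks agree.

For a unit vector $\mathbf y$ in the span of $V$, both $\mathbf y$ and $\Delta\mathbf y/(4d)$ belong to $\mathcal B$. Hence $\|\Delta V\|^2\le4d\zeta$. Likewise $\|\hat U^\top\Delta\|^2\le4d\zeta$, where $\hat U$ holds the left singular vectors of $\hat C$. The error bound follows from the identity

$$\Delta=\Delta VV^\top+\hat U\hat U^\top\Delta(I-VV^\top).$$

(b) Apply Lemma 2 with $h=r$, spacing $\delta(d)$, all signs positive and $\mathbf b'=\mathbf e_r$. Let $\mathbf b$ be the normalized indicator of a uniformly random set $I$ of $k=\lfloor c_3r\rho^2\rfloor$ rows among the last $m-r$. For a small constant $c_3$, (3.2) shows that $C_0,C_1\in\mathcal C$.

We have $C_1-C_0=\mathbf b\mathbf f^\top$ for a fixed vector $\mathbf f$ with $\|\mathbf f\|\le2d$. Let $I'$ be an independent copy of $I$. The chi-square divergence of the mixture over $C_1$ from the law at $C_0$ satisfies

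$$1+\chi^2=E\exp\big(\|\mathbf f\|^2|I\cap I'|/k\big)\le\exp\Big\{\frac{k^2}{m-r}\big(e^{4d^2/k}-1\big)\Big\}.$$

The inequality bounds the hypergeometric moment generating function by the binomial one. For small $c$ we have $4d^2/k\le(a/2)\log p$, so C2 gives $\chi^2\to0$. Ranks $r-1$ and $r$ are thus asymptotically indistinguishable. ∎

## 5 Discussion

The results show that the signal needed to fit a sparse SVD cannot be judged one layer at a time. Every layer may lie far above its own detection threshold while the rank remains computationally out of reach. What matters is how many singular values fit in the window (1.3). Several limits of the analysis should be noted.

*Form of the sparsity.* Theorem 1 covers exactly sparse layers. The lower bounds use layers with many small entries, so they do not settle the threshold under exact sparsity.

*The model.* We assume comparable nonzero singular values and a design of full rank. Widely varying singular values, and the case $T<n$, are not treated. The lower bounds are worst-case statements over the spectra allowed by $N$.

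*The estimator.* The algorithm uses $d$, $\rho$, $\sigma$ and $N$ as inputs. It supplies a rank and a consistent estimate of $C$, but its singular vectors need not obey (1.2). We have not optimized the logarithmic factor or studied numerical performance.

*The conjecture.* Only Theorem 2 depends on C3. Whether it follows from the ordinary planted clique conjecture is left open.
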